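\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}

\title{An Elementary Derivation of the Null Distribution of a Trace Test for Two Large Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This note concerns the test of \citet{Koo:2019} for two large covariance matrices, which
is based on the trace of the Beta-matrix. The known proofs of its asymptotic normality start from the
central limit theorem for general linear spectral statistics of that matrix and then evaluate contour
integrals. We give a direct proof that needs neither step. Gram--Schmidt orthogonalization of the
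variables writes the centered trace as a sum that is nearly a martingale, and one linear recursion
gives its mean and variance. The proof uses only four moments, and a single calculation covers dimensions
below and above the individual sample sizes.
\end{abstract}

\section{Introduction}\label{intro}

We consider two independent samples $\mathbf z_i^{(l)}\in\mathbb R^p$, $i=1,\ldots,N_l$, $l=1,2$, from
populations with means $\boldsymbol\mu_l$ and positive definite covariance matrices $\Sigma_l$, and the
problem of testing
\begin{equation}\nonumber
\mathcal H_0:\Sigma_1=\Sigma_2\quad\mbox{against}\quad\mathcal H_1:\Sigma_1\neq\Sigma_2 .
\end{equation}
\citet{Koo:2019} propose a high-dimensional version of the trace criterion of \citet{Pillai:1955}, and
their Theorem~1 states that it is asymptotically normal under $\mathcal H_0$. \citet{Zhang:2020} study
the same statistic. These are the two proofs known to us, and both follow \citet{Zhang:2019}. They quote
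the central limit theorem (CLT) of \citet{Bai:2015} for linear spectral statistics of Beta-matrices, which
rests on an analysis of Stieltjes transforms, and they compute its mean and variance by residues.

Our proof uses Girko's method of perpendiculars, which was developed for random determinants
\citep{Girko:1997,Nguyen:2014,Bao:2015}. From that work we take the idea of exposing one vector at a time
and applying the martingale CLT to the resulting quadratic forms. What we add is an exact identity for the
trace, \eqref{eq:key}, and a recursion for the conditional moments, \eqref{eq:rec}.
Section~2 derives the identity and states the theorem. Section~3 compares its assumptions with those of
\citet{Koo:2019}, and Section~4 contains closing remarks.

\section{The invariant statistic as a sum of quadratic forms}

Let $\mathbf z_i^{(l)}=\Sigma_l^{1/2}\mathbf x_i^{(l)}+\boldsymbol\mu_l$, where all entries
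$x_{ij}^{(l)}$ are independent and those of sample $l$ have a fixed law $F_l$. Let $S_l$ be the sample
covariance matrix with divisor $n_l$. It may be centered at $\boldsymbol\mu_l$, in which case $n_l=N_l$,
or at the sample mean, in which case $n_l=N_l-1$. With $\lambda_1,\ldots,\lambda_p$ the eigenvalues of the
Beta-matrix $\mathbf B_n=n_1S_1(n_1S_1+n_2S_2)^{-1}$, the statistics of \citet{Koo:2019} are
\[
\mathcal P_1=\sum_{\lambda_i<1}\lambda_i,\qquad \mathcal P_2=\sum_{\lambda_i>0}(1-\lambda_i).
\]
Their parameters are $y_l=p/n_l$ and $h^2=y_1+y_2-y_1y_2$. We work with $n=n_1+n_2>p$ and
\[
a=\frac{n_1}{n}=\frac{y_2}{y_1+y_2},\qquad b=\frac{n_2}{n}=\frac{y_1}{y_1+y_2},\qquad
c=\frac pn=\frac{y_1y_2}{y_1+y_2}=1-\frac{h^2}{y_1+y_2}.
\]

Under $\mathcal H_0$ the eigenvalues do not depend on the means or on the common covariance matrix, so we
take $\mathbf z_i^{(l)}=\mathbf x_i^{(l)}$. Stack the $N=N_1+N_2$ observations as the rows of a matrix $X$.
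Its columns $v_1,\ldots,v_p\in\mathbb R^N$ are independent and identically distributed. We have
$n_lS_l=X^\top\Pi_lX$, where $\Pi_l$ is the orthogonal projection of rank $n_l$ that equals $I$ or
$I-\mathbf 1\mathbf 1^\top/N_l$ on the block of sample $l$ and is zero elsewhere.

Now orthogonalize the columns:
\[
Q_1=\Pi_1+\Pi_2,\qquad u_k=\frac{Q_kv_k}{\|Q_kv_k\|},\qquad Q_{k+1}=Q_k-u_ku_k^\top\qquad(1\le k\le p).
\]
If $Q_kv_k=0$, let $u_k$ be the first nonzero column of $Q_k$, normalized. Thus $Q_k$ is always an
orthogonal projection of rank $r_k=n-k+1$, determined by $v_1,\ldots,v_{k-1}$.

Let $D$ be the diagonal matrix with entries $d_i=\sqrt{b/a}$ on the first sample and $d_i=-\sqrt{a/b}$ on
the second, so that $\Pi_1-aQ_1=\sqrt{ab}\,DQ_1$. Put
\[
\tau_k=\frac{\tr(DQ_k)}{r_k},\qquad A_k=Q_kDQ_k-\tau_kQ_k .
\]
Then $\tau_1=0$ and $\tr A_k=0$. Moreover,
\begin{equation}\label{eq:tau}
r_{k+1}\tau_{k+1}=r_k\tau_k-u_k^\top Du_k=r_{k+1}\tau_k-u_k^\top A_ku_k .
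\end{equation}
Suppose that no $Q_kv_k$ vanishes. Then $X^\top Q_1X$ is invertible, and the projection onto the column
space of $Q_1X$ is $Q_1X(X^\top Q_1X)^{-1}X^\top Q_1=Q_1-Q_{p+1}$. Hence
\[
\tr\mathbf B_n-pa=\tr\{(\Pi_1-aQ_1)(Q_1-Q_{p+1})\}=-\sqrt{ab}\,(n-p)\,\tau_{p+1}.
\]
Dividing \eqref{eq:tau} by $r_{k+1}$ and summing over $k$ gives
\begin{equation}\label{eq:key}
\tr\mathbf B_n-pa=\sqrt{ab}\,\sum_{k=1}^p\frac{n-p}{n-k}\cdot\frac{v_k^\top A_kv_k}{v_k^\top Q_kv_k}.
\end{equation}
The numerators are martingale differences, since $\tr A_k=0$. They produce the Gaussian limit below, and
their correlation with the denominators produces its mean.

\begin{thm}\label{thm:1}
Assume $\mathcal H_0$ and the following.
\begin{itemize}
\item[(i)] $F_l$ has mean $0$, variance $1$ and fourth moment $\Delta_l+3<\infty$, for $l=1,2$.
\item[(ii)] $\min(p,n_1,n_2)\to\infty$ and $\limsup c<1$.
\item[(iii)] $p,n_1,n_2$ grow at the same rate or, more generally,
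\[
\liminf\,\{2+(1-c)(b\Delta_1+a\Delta_2)\}>0 .
\]
\end{itemize}
Then $\mathbf B_n$ is well defined with probability tending to one, and
\[
\mathcal K=\frac{\mathcal P_1-p\ell_{n,1}-\mu_n}{\sigma_n}\overset{d}{\longrightarrow}\mathcal N(0,1),\qquad
\mathcal K'=\frac{\mathcal P_2-p\ell_{n,2}+\mu_n}{\sigma_n}\overset{d}{\longrightarrow}\mathcal N(0,1),
\]
where, with $\delta$ denoting an indicator,
\begin{align*}
\ell_{n,1}&=\frac{h^2\delta_{y_2>1}+y_2^2\delta_{y_2\le1}}{y_2(y_1+y_2)}=a-\frac{(p-n_2)_+}{p},\\
\ell_{n,2}&=\frac{h^2\delta_{y_1>1}+y_1^2\delta_{y_1\le1}}{y_1(y_1+y_2)}=b-\frac{(p-n_1)_+}{p},\\
\mu_n&=(\Delta_2-\Delta_1)\frac{h^2y_1^2y_2^2}{(y_1+y_2)^4}=abc(1-c)(\Delta_2-\Delta_1),\\
\sigma_n^2&=\frac{2h^2y_1^2y_2^2}{(y_1+y_2)^4}+(\Delta_1y_1+\Delta_2y_2)\frac{h^4y_1^2y_2^2}{(y_1+y_2)^6}\\
&=abc(1-c)\{2+(1-c)(b\Delta_1+a\Delta_2)\}.
\end{align*}
\end{thm}
\begin{proof}
See the Appendix.
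\end{proof}

\section{Remarks on the assumptions}

Since $\Delta_l\ge-2$, the expression in (iii) is at least $2c$. So the inequality in (iii) holds whenever
$p,n_1,n_2$ grow at the same rate. This is the standing assumption of \citet{Koo:2019}, and
Theorem~\ref{thm:1} therefore contains their theorem. Their condition $y_l\ne1$ is not needed, as
\citet{Zhang:2020} also point out. If neither $F_l$ is the law of a random sign, then $\Delta_l>-2$ and
(iii) holds at all rates.

Condition (iii) cannot simply be deleted. Take random signs in both samples and center at the sample
means. Fix an odd $p$ and $N_1\equiv2\pmod4$, and let $n_2\to\infty$. Then $\mu_n=0$ and
$n^2\sigma_n^2\le2n_1p^2/n\to0$, while the law of large numbers gives
$n(\mathcal P_1-pa)\to p-N_1\|\bar{\mathbf x}^{(1)}\|^2$. This limit is never zero, because $4$ divides
$N_1^2\|\bar{\mathbf x}^{(1)}\|^2$ and does not divide $pN_1$. So $|\mathcal K|\to\infty$ in probability,
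and this persists if $p$ and $N_1$ tend to infinity slowly enough.

\citet{Koo:2019} do not specify how $S_l$ is centered, so we have treated both conventions. When sample
means are subtracted, $n_l$ must be read as the degrees of freedom: using $N_l$ in its place would move
$pa$ by $c(b-a)+o(1)$. This agrees with the substitution principle of \citet{Zheng:2015}.

\section{Conclusion}

We have derived the null distribution of $\mathcal K$ from the identity \eqref{eq:key} and the martingale
CLT. The argument involves no limiting spectral distribution, Stieltjes transform, bound on extreme
eigenvalues or contour integral. The size of $p$ relative to $n_1$ and $n_2$ matters only for counting the
eigenvalues equal to $0$ or $1$. The simplification is specific to the trace, and we do not obtain the CLT
for general linear spectral statistics.

\section*{Appendix: Proof of Theorem~\ref{thm:1}}

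Constants $C$ depend only on $F_1$, $F_2$ and a positive lower bound for $1-c$. We write $\|\cdot\|_F$ for
the Frobenius norm and $\|\cdot\|_4$ for the $L^4$ norm. We use two textbook facts about martingale
differences $Y_k$. The first is
\begin{equation}\label{eq:burk}
\Big\|\sum_kY_k\Big\|_4^2\le C\sum_k\|Y_k\|_4^2,
\end{equation}
which is Burkholder's inequality \citep[Theorem 2.10]{Hall:1980} followed by the triangle inequality. The
second is the martingale CLT \citep[Theorem 35.12]{Billingsley:1995}: if, in a triangular array, the sum
of the conditional variances tends to $1$ in probability and $\sum_k\E[Y_k^2;|Y_k|>\eta]\to0$ for each
$\eta>0$, then $\sum_kY_k\to\mathcal N(0,1)$ in distribution.

The first lemma is standard. Let $x=(x_1,\ldots,x_N)^\top$ have the law of $v_1$, and put
$\kappa_i=\E x_i^4-3\in\{\Delta_1,\Delta_2\}$.

\begin{lem}\label{lem:quad}
For nonrandom symmetric $M$, let $q(M)=x^\top Mx-\tr M$. Then
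\begin{equation}\label{eq:cov}
\E\,q(M)q(M')=2\tr(MM')+\sum_i\kappa_iM_{ii}M'_{ii}.
\end{equation}
The variables $q(M)^2$, over all $N_1,N_2$ and all $M$ with $\|M\|_F\le1$, are uniformly integrable.
\end{lem}
\begin{proof}
Write $q(M)=\sum_iM_{ii}(x_i^2-1)+2\sum_jx_j\sum_{i<j}M_{ij}x_i$. The variables $x_i^2-1$ and $x_ix_j$
$(i<j)$ are uncorrelated, with variances $\kappa_i+2$ and $1$. This gives \eqref{eq:cov}.

Let $\|M\|_F\le1$. Two applications of \eqref{eq:burk} bound the off-diagonal sum by $C$ in $L^4$. In the
diagonal sum, split $x_i^2$ according to whether $|x_i|\le L$, and center both pieces. The first piece
contributes at most $CL^2$ in $L^4$, by \eqref{eq:burk}. The second contributes a variable with second
moment at most $\max_l\int_{|t|>L}t^4\,dF_l(t)$. Hence, for any event $H$ and any $L\ge1$,
\[
\E[q(M)^2;H]\le CL^4\,\Prob(H)^{1/2}+2\max_l\int_{|t|>L}t^4\,dF_l(t),
\]
which proves uniform integrability.
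\end{proof}

Let $\E_k$ denote expectation given $v_1,\ldots,v_{k-1}$. Put $t_k=r_k/n\in[1-c,1]$ and
\[
U_k=\frac{v_k^\top A_kv_k}{\sqrt n},\qquad V_k=\frac{v_k^\top Q_kv_k-r_k}{\sqrt n},\qquad
s_k=\frac{v_k^\top Q_kv_k}{n}=t_k+\frac{V_k}{\sqrt n}.
\]
We have $\|Q_k\|_F^2\le n$ and, since $\tr(A_kQ_k)=0$,
\begin{equation}\label{eq:frob}
\|A_k\|_F^2\le\|Q_kDQ_k\|_F^2\le\|Q_1DQ_1\|_F^2=n .
\end{equation}
As $A_k$ and $Q_k$ are independent of $v_k$, Lemma~\ref{lem:quad} shows that $U_k^2$, $V_k^2$ and hence
$U_kV_k$ are uniformly integrable over $k$ and $n$. In particular
$\Prob(|U_k|+|V_k|>\eta\sqrt n)=o(1/n)$ uniformly in $k$, for each $\eta>0$. By a union bound,
\[
\varepsilon_n:=\max_{k\le p}\frac{|U_k|+|V_k|}{\sqrt n}\longrightarrow0\quad\mbox{in probability}.
\]
So the event $\Omega_n=\{\varepsilon_n\le(1-c)/2\}$ has probability tending to one. On $\Omega_n$ every
$s_k$ is at least $(1-c)/2$, so $\mathbf B_n$ is well defined and \eqref{eq:key} holds. There we also have
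$|u_k^\top A_ku_k|=|U_k|/(\sqrt n\,s_k)\le C\varepsilon_n$. Together with \eqref{eq:tau}, this yields
\begin{equation}\label{eq:small}
|s_k^{-1}-t_k^{-1}|+|\tau_k|+|u_k^\top Du_k|\le C\varepsilon_n\qquad\mbox{on }\Omega_n,\mbox{ for all }k\le p .
\end{equation}

\begin{lem}\label{lem:mom}
With errors that tend to zero in $L^1$, uniformly in $k\le p$,
\[
\E_kU_k^2=2t_k^2+(b\Delta_1+a\Delta_2)t_k^4+o(1),\qquad
\E_kU_kV_k=\sqrt{ab}\,(\Delta_1-\Delta_2)t_k^3+o(1).
\]
\end{lem}
\begin{proof}
Since $\tr A_k^2=\tr(DA_k)$ and $\tr(A_kQ_k)=0$, formula \eqref{eq:cov} gives
\begin{equation}\label{eq:mom}
\E_kU_k^2=\frac1n\sum_i\big\{2d_i(A_k)_{ii}+\kappa_i(A_k)_{ii}^2\big\},\qquad
\E_kU_kV_k=\frac1n\sum_i\kappa_i(A_k)_{ii}(Q_k)_{ii}.
\end{equation}
Thus only diagonal entries are needed. Let $\dg M\in\mathbb R^N$ be the diagonal of $M$, let $d=\dg D$,
and use the norm $|g|_n=(n^{-1}\sum_ig_i^2)^{1/2}$. From $N_l/n_l\to1$ we get
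\begin{equation}\label{eq:d}
\begin{gathered}
|d|_n^2=1+o(1),\qquad \frac1n\sum_i\kappa_id_i^2=b\Delta_1+a\Delta_2+o(1),\\
\frac1n\sum_i\kappa_id_i=\sqrt{ab}\,(\Delta_1-\Delta_2)+o(1).
\end{gathered}
\end{equation}
We claim that, along any sequence of indices $m=m(n)\le p$,
\begin{equation}\label{eq:diag}
|\dg Q_m-t_m\mathbf 1|_n+|\dg A_m-t_m^2d|_n\longrightarrow0\quad\mbox{in probability}.
\end{equation}
The left side is bounded, by \eqref{eq:frob}, so it then tends to zero in $L^1$ uniformly in $m$. The lemma
follows from \eqref{eq:mom}--\eqref{eq:diag} and the Cauchy--Schwarz inequality.

To prove the claim, set $G_k^{(1)}=Q_k$ and $G_k^{(2)}=Q_kDQ_k$, and for $j=1,2$ let
\[
g_k^{(j)}=\dg G_k^{(j)},\qquad \xi_k^{(j)}=\dg\big(Q_kv_kv_k^\top G_k^{(j)}\big).
\]
Then $\E_k\xi_k^{(j)}=g_k^{(j)}$. The $i$th entry of $\xi_k^{(j)}$ is $(Q_kv_k)_i(G_k^{(j)}v_k)_i$. The rows
of $Q_k$ have length at most one, and $\E(\alpha^\top v_k)^4\le C\|\alpha\|^4$ for a fixed vector
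$\alpha$, by \eqref{eq:burk}. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:xi}
\E_k|\xi_k^{(j)}|_n^2\le C\|G_k^{(j)}\|_F^2/n\le C .
\end{equation}
On $\Omega_n$ we have $u_ku_k^\top=Q_kv_kv_k^\top Q_k/(ns_k)$, and $Q_{k+1}=Q_k-u_ku_k^\top$ gives
\[
g_{k+1}^{(1)}=g_k^{(1)}-\frac{\xi_k^{(1)}}{ns_k},\qquad
g_{k+1}^{(2)}=g_k^{(2)}-\frac{2\xi_k^{(2)}-(u_k^\top Du_k)\,\xi_k^{(1)}}{ns_k}.
\]
By \eqref{eq:small}, both equations have the form
\begin{equation}\label{eq:rec}
g_{k+1}^{(j)}=\Big(1-\frac j{r_k}\Big)g_k^{(j)}-\frac j{r_k}\big(\xi_k^{(j)}-\E_k\xi_k^{(j)}\big)+\rho_k^{(j)},
\end{equation}
with $|\rho_k^{(j)}|_n\le C\varepsilon_nn^{-1}(|\xi_k^{(1)}|_n+|\xi_k^{(2)}|_n)$ on $\Omega_n$. Iterating, with the
nonrandom weights $\beta_k=\prod_{k\le i<m}(1-j/r_i)\in[0,1]$, we obtain
\[
g_m^{(j)}=\beta_1g_1^{(j)}-\sum_{k<m}\frac{j\beta_{k+1}}{r_k}\big(\xi_k^{(j)}-\E_k\xi_k^{(j)}\big)
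+\sum_{k<m}\beta_{k+1}\rho_k^{(j)}.
\]
The terms of the first sum are orthogonal, so its expected squared norm is $O(1/n)$ by \eqref{eq:xi}. The
second sum has norm $o_P(1)$, by \eqref{eq:xi} and $\varepsilon_n=o_P(1)$. The product $\beta_1$ telescopes
to $r_m/n$ for $j=1$ and to $r_m(r_m-1)/\{n(n-1)\}$ for $j=2$, so $\beta_1=t_m^j+O(1/n)$. Finally,
$g_1^{(1)}$ and $g_1^{(2)}$ are the vectors $\mathbf 1$ and $d$ with block $l$ multiplied by
$n_l/N_l\to1$. Therefore $|g_m^{(1)}-t_m\mathbf 1|_n$ and $|g_m^{(2)}-t_m^2d|_n$ are $o_P(1)$. Since
$\dg A_m=g_m^{(2)}-\tau_mg_m^{(1)}$ and $\tau_m=o_P(1)$, this proves \eqref{eq:diag}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
We treat the centering, the mean and the variance in turn.

\medskip\noindent\emph{The centering terms $\ell_{n,1}$ and $\ell_{n,2}$.}
We first check that $\rank S_l=m:=\min(p,n_l)$ with probability tending to one. This rank is that of the
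$n_l\times p$ matrix with rows $\mathbf x_i^{(l)}$ or, if sample means are subtracted, with rows
$\mathbf x_i^{(l)}-\mathbf x_{N_l}^{(l)}$, $i\le n_l$. In the second case condition on
$\mathbf x_{N_l}^{(l)}$. In both cases the entries are then independent, and their laws are translates of
$F_l$.

Let $\theta<1$ be the largest point mass of $F_l$. A vector with such entries lies in a given subspace of
codimension $j$ with probability at most $\theta^j$, because on that subspace some $j$ coordinates are
determined by the others \citep[cf.][]{Odlyzko:1988}. Expose the $m$ rows or columns of length
$\max(p,n_l)$ one at a time. The probability that one lies in the span of its predecessors is at most
$\theta^{|p-n_l|+1}/(1-\theta)$. This tends to zero if $|p-n_l|\to\infty$, and in particular if
$\lim y_l\ne1$, as is assumed in the proof of \citet{Koo:2019}.

To include bounded $|p-n_l|$ as well, apply Koml\'os's nonsingularity theorem to an $m\times m$ submatrix,
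in the form given by \citet[Proposition~1]{Bruneau:2009}. It states that, for fixed $\eta>0$, an
$m\times m$ matrix with independent entries is singular with probability $O(m^{-1/2})$ if each entry $W$
satisfies $\Prob(W<w^-)>\eta$ and $\Prob(W>w^+)>\eta$ for some $w^-<w^+$ that may depend on the entry. All
translates of $F_l$ satisfy this with the same $\eta$.

The eigenvalues of $\mathbf B_n$ lie in $[0,1]$, and the multiplicities of $0$ and $1$ are $p-\rank S_1$
and $p-\rank S_2$. So, with probability tending to one, $\mathcal P_1=\tr\mathbf B_n-(p-n_2)_+$ and
$\mathcal P_2=p-\tr\mathbf B_n-(p-n_1)_+$, that is,
\begin{equation}\label{eq:K}
\mathcal K=-\mathcal K'=\frac{\tr\mathbf B_n-pa-\mu_n}{\sigma_n}.
\end{equation}

\medskip\noindent\emph{The mean $\mu_n$.}
Introduce the bounded weights
\[
w_k=\frac{1-c}{t_kt_{k+1}}=(n-p)\Big(\frac1{t_{k+1}}-\frac1{t_k}\Big),
\]
which satisfy
\begin{equation}\label{eq:w}
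w_kt_k^2=1-c+O(1/n),\qquad \sum_{k=1}^pw_k=p .
\end{equation}
The $k$th summand in \eqref{eq:key} is $w_kU_kt_k/(\sqrt n\,s_k)$, and $t_k/s_k=1-V_k/(\sqrt n\,s_k)$. Thus,
on $\Omega_n$,
\[
\frac{\tr\mathbf B_n-pa}{\sqrt{abc}}=T_n-\sqrt c\,R_n,\qquad
T_n=\frac1{\sqrt p}\sum_{k=1}^pw_kU_k,\qquad R_n=\frac1p\sum_{k=1}^p\frac{w_kU_kV_k}{s_k}.
\]
The variables $Y_k=w_kU_kV_k/t_k$ are uniformly integrable, and $R_n=p^{-1}\sum_kY_k+o_P(1)$ by
\eqref{eq:small}. Truncating at a level $L$ and using the orthogonality of martingale differences, we find
\[
\E\Big|\frac1p\sum_k(Y_k-\E_kY_k)\Big|\le\frac L{\sqrt p}+2\max_k\E\big[|Y_k|;|Y_k|>L\big],
\]
which tends to zero for $L=p^{1/4}$. So $Y_k$ may be replaced by $\E_kY_k$. Lemma~\ref{lem:mom} and
\eqref{eq:w} now give $R_n=\sqrt{ab}\,(1-c)(\Delta_1-\Delta_2)+o_P(1)$, and therefore
\begin{equation}\label{eq:lin}
\frac{\tr\mathbf B_n-pa-\mu_n}{\sqrt{abc}}=T_n+o_P(1).
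\end{equation}

\medskip\noindent\emph{The variance $\sigma_n^2$.}
The terms of $T_n$ are martingale differences. They satisfy Lindeberg's condition, because the $U_k^2$ are
uniformly integrable and $p\to\infty$. By Lemma~\ref{lem:mom} and \eqref{eq:w}, their conditional
variances add up to
\[
\frac1p\sum_{k=1}^pw_k^2\,\E_kU_k^2=2(1-c)+(1-c)^2(b\Delta_1+a\Delta_2)+o_P(1)=\frac{\sigma_n^2}{abc}+o_P(1).
\]
By (ii) and (iii), $\sigma_n^2/(abc)$ is bounded away from zero. The martingale CLT thus gives
$\sqrt{abc}\,T_n/\sigma_n\to\mathcal N(0,1)$ in distribution. With \eqref{eq:K} and \eqref{eq:lin}, the
theorem follows.
\end{proof}

\end{document}
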